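\documentclass[a4paper,11pt,abstracton]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Differentiability of an inexact Pareto criticality measure via completing the square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the objectives of a multiobjective optimization problem are evaluated through a surrogate model, their gradients are known only up to an error. The Pareto critical set can then be enclosed in a sublevel set of a function $\varphi$, the optimal value of a possibly indefinite quadratic program on the simplex. Following the boundary of this enclosure by continuation rests on a theorem of Banholzer, Gebken, Dellnitz, Peitz and Volkwein on the continuous differentiability of $\varphi$. In this article, we prove that theorem by completing a square. The proof needs no auxiliary lemma, no multipliers, no implicit function theorem and no envelope theorem. It removes two hypotheses and shows that $\varphi$ is locally a rational function of the inexact gradients.
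\end{abstract}

\section{Introduction}

Design problems with several conflicting objectives typically have a continuum of optimal compromises. The points satisfying the associated first-order conditions form the \emph{Pareto critical set}, which can be traced by continuation \cite{H01}. If every evaluation involves a partial differential equation, one prefers to work with a reduced model and thus with inexact gradients. Subdivision methods for this situation were studied in \cite{PD16,BGRV21}. In \cite{BGDPV}, a tight superset $\{\varphi\le 0\}$ of the Pareto critical set was derived and its boundary was computed by continuation; see also \cite{G22}. The basis of that method is \cite[Theorem~2.11]{BGDPV}, which gives conditions for $\varphi$ to be continuously differentiable.\footnote{Numbering and comparisons refer to the arXiv version of \cite{BGDPV}. We have not examined the proofs in the book version or in \cite{G22}.}

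The function $\varphi$ is the optimal value of a parametric problem, and there are two standard ways to differentiate such a function. The first applies the implicit function theorem to the Karush--Kuhn--Tucker (KKT) system, cf.~\cite{F76}. This is done in \cite[Appendix~A]{BGDPV}, after three lemmas on uniqueness and semidefiniteness. The second is the envelope argument of Danskin \cite{D66} (see \cite{OT18} for a discussion of its variants), which obtains continuity of the minimizer from compactness and then bounds the increments of $\varphi$ from both sides. It is the simplest earlier route that we know. For quadratic objectives, there are also the textbook techniques of eliminating linear constraints \cite[Section~16.2]{NW06} and writing a minimum as a Schur complement \cite[Appendix~A.5.5]{BV04}. In the case of zero error bounds, definiteness of the resulting reduced matrix was assumed in \cite{HC26} to obtain Lipschitz continuity of the common descent direction.

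In this article we show that these two techniques alone prove the theorem, because its hypotheses at a single point already force the reduced matrix to be definite (Section~\ref{sec:main}). The resulting formula describes the boundary of the superset by a determinant and yields its normal vector (Section~\ref{sec:boundary}). To allow a direct comparison, the envelope argument is written out in Appendix~\ref{app:envelope}. Our proof uses neither the appendix nor any result of \cite{BGDPV}.

\section{Differentiability in the presence of inexact gradients}\label{sec:main}

We first recall the setting of \cite{BGDPV}. We then state and prove the theorem and compare the proof with the earlier ones.

\subsection{The superset of the Pareto critical set}

Let $J:\R^n\to\R^k$ be a differentiable vector of objectives and let
\[
\Delta_k:=\Big\{\alpha\in\R^k:\ \alpha_1,\dots,\alpha_k\ge 0,\ \sum_{i=1}^k\alpha_i=1\Big\}.
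\]
We call a vector \emph{positive} if all of its components are greater than zero.

\begin{definition}
A point $u\in\R^n$ is \emph{Pareto critical} if $DJ(u)^\top\alpha=0$ for some $\alpha\in\Delta_k$.
\end{definition}

Instead of $J$, we are given a twice continuously differentiable surrogate $J^r:\R^n\to\R^k$ and a vector $\epsilon\in\R^k$ with $\|\nabla J_i(u)-\nabla J^r_i(u)\|_2\le\epsilon_i$ for all $u$ and $i$. The symmetric matrix
\[
Q(u):=DJ^r(u)DJ^r(u)^\top-\epsilon\epsilon^\top
\]
is then a $C^1$ function of $u$. We consider the quadratic problem
\begin{equation}\label{eq:QP}\tag{QP}
\varphi(u):=\min_{\alpha\in\Delta_k}\alpha^\top Q(u)\alpha
=\min_{\alpha\in\Delta_k}\Big(\|DJ^r(u)^\top\alpha\|_2^2-(\alpha^\top\epsilon)^2\Big).
\end{equation}
If $DJ(u)^\top\alpha=0$ with $\alpha\in\Delta_k$, the triangle inequality gives $\|DJ^r(u)^\top\alpha\|_2\le\alpha^\top\epsilon$. Hence $P_2^r:=\{u\in\R^n:\varphi(u)\le0\}$ contains all Pareto critical points.

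\begin{remark}
The assumption $J^r\in C^2$ is implicit in \cite[Theorem~2.11]{BGDPV}, whose proof requires $DJ^r$ to be $C^1$. Continuous gradients would not suffice: for $n=k=1$, $(J^r)'(u)=1+|u|$ and $\epsilon=1$, one has $\varphi(u)=u^2+2|u|$. \hfill$\blacksquare$
\end{remark}

\subsection{Completing the square}

The following statement contains \cite[Theorem~2.11]{BGDPV}. There, the first conclusion is obtained under the additional hypotheses that $\varphi(\bar u)=0$ and that \eqref{eq:QP} has a unique solution for all $u$ near $\bar u$.

\begin{theorem}\label{thm:main}
Suppose that at $\bar u\in\R^n$ the problem \eqref{eq:QP} has exactly one solution $\bar\alpha$, and that $\bar\alpha$ is positive. Then $\varphi$ is continuously differentiable on an open neighborhood $U$ of $\bar u$. Moreover, at every $u\in U$ the solution of \eqref{eq:QP} is unique and positive.
\end{theorem}

\begin{proof}
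For $k=1$ we have $\Delta_1=\{1\}$ and $\varphi=Q$, so let $k\ge2$. Let $E$ be the matrix with columns $e_1-e_k,\dots,e_{k-1}-e_k$, where the $e_i$ are the unit vectors of $\R^k$. Each point of the hyperplane $\sum_i\alpha_i=1$ equals $\bar\alpha+Ex$ for exactly one $x\in\R^{k-1}$, and the objective at this point is
\[
q_u(x):=c(u)+2b(u)^\top x+x^\top H(u)x,
\]
with the $C^1$ coefficients $c:=\bar\alpha^\top Q\bar\alpha$, $b:=E^\top Q\bar\alpha$ and $H:=E^\top QE$.

Since $\bar\alpha$ is positive, $\bar\alpha+Ex\in\Delta_k$ for all small $x$. By uniqueness, $x=0$ is therefore a strict local minimizer of $q_{\bar u}$. Thus $b(\bar u)=0$, and $x^\top H(\bar u)x=q_{\bar u}(x)-q_{\bar u}(0)>0$ for all small $x\ne0$, i.e., $H(\bar u)$ is positive definite.

By continuity, $\bar u$ has an open neighborhood $U$ on which $H$ stays positive definite and $\bar\alpha-EH^{-1}b$ stays positive. For $u\in U$, omitting the argument $u$ on the right,
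\[
q_u(x)=c-b^\top H^{-1}b+(x+H^{-1}b)^\top H\,(x+H^{-1}b).
\]
So $\bar\alpha-EH^{-1}b$ is the only minimizer on the whole hyperplane. As it lies in $\Delta_k$, it is the only solution of \eqref{eq:QP}, and
\begin{equation}\label{eq:schur}
\varphi=c-b^\top H^{-1}b\qquad\text{on }U.
\end{equation}
The right-hand side is $C^1$ by Cramer's rule.
\end{proof}

\begin{remark}
\begin{enumerate}
\item The proof in \cite{BGDPV} studies the full matrix $Q(\bar u)$. It shows that this matrix is semidefinite and that the Jacobian of the KKT system is regular, and then solves that system implicitly. The second paragraph above replaces all three of its lemmas, and no implicit equation remains.
\item The envelope argument is also short, but it works with a minimizer that it does not compute. It therefore needs uniqueness at all nearby points, a subsequence argument for the continuity of the minimizer, and a remainder estimate for $\varphi$. None of these occurs above. On the other hand, the envelope argument does not use positivity, so it also covers points outside the scope of \cite[Theorem~2.11]{BGDPV}.
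\item By \eqref{eq:schur}, $\varphi|_U$ is a rational function of the entries of $DJ^r$, with a denominator that does not vanish. It is thus $C^m$ if $J^r$ is $C^{m+1}$, and real analytic if $J^r$ is. \hfill$\blacksquare$
\end{enumerate}
\end{remark}

The next example shows the role of the two remaining hypotheses.

\begin{example}
Let $k=2$ and $\epsilon=(1,1)^\top$.
\begin{itemize}
\item[(a)] For $n=1$ and $J^r(u)=(u+u^2/2,\ u-u^2/2)^\top$, we get $\varphi(u)=u^2-2|u|$ on $[-1,1]$. At the kink $u=0$, every $\alpha\in\Delta_2$ solves \eqref{eq:QP}. So uniqueness at $\bar u$ cannot be omitted.
\item[(b)] For $n=2$ and $J^r(u)=(u_1,\ u_1+u_1^2/2+u_2)^\top$, the objective at $\alpha=(1-t,t)^\top$ is $2u_1t+(1+u_1^2)t^2$. Its only minimizer in $[0,1]$ is $t=-\min\{u_1,0\}/(1+u_1^2)$, and
\[
\varphi(u)=-\frac{\min\{u_1,0\}^2}{1+u_1^2}.
\]
This function is not twice differentiable where $u_1=0$. So without positivity, a local rational formula need not exist. \hfill$\Diamond$
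\end{itemize}
\end{example}

\section{The boundary of the superset}\label{sec:boundary}

A continuation method for $\partial P_2^r$ needs an equation for the corrector and a normal vector for the predictor. In this section we read off both from \eqref{eq:schur}, keeping the notation of the proof above.

\begin{lemma}\label{lem:formulas}
Under the hypotheses of Theorem~\ref{thm:main}, let $W:=\sum_{i=1}^k\bar\alpha_i\nabla^2J_i^r(\bar u)$.
\begin{itemize}
\item[(a)] On $U$ we have $\varphi=\det Q/\det H$. In particular, $P_2^r\cap U=\{u\in U:\det Q(u)\le0\}$.
\item[(b)] $\nabla\varphi(\bar u)=2\,W\,DJ^r(\bar u)^\top\bar\alpha$.
\item[(c)] If $\varphi(\bar u)=0$, $\epsilon\neq0$ and $W$ is regular, then $\nabla\varphi(\bar u)\ne0$.
\end{itemize}
(For $k=1$, the blocks $E$, $b$ and $H$ are empty and $\det H:=1$.)
\end{lemma}

\begin{proof}
(a) Let $T:=(E\ \ \bar\alpha)\in\R^{k\times k}$. Adding the first $k-1$ rows of $T$ to the last one produces an upper triangular matrix with unit diagonal, so $\det T=1$. By block elimination and \eqref{eq:schur},
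\[
\det Q=\det(T^\top QT)=\det\begin{pmatrix}H&b\\ b^\top&c\end{pmatrix}
=(c-b^\top H^{-1}b)\det H=\varphi\,\det H .
\]
Both claims follow, as $\det H>0$ on $U$.

(b) Since $b(\bar u)=0$, the product rule shows that the derivative of $b^\top H^{-1}b$ vanishes at $\bar u$. Hence $\nabla\varphi(\bar u)=\nabla c(\bar u)$. Differentiating $c(u)=\|\sum_i\bar\alpha_i\nabla J^r_i(u)\|_2^2-(\bar\alpha^\top\epsilon)^2$ gives the formula.

(c) From $\varphi(\bar u)=0$ we get $\|DJ^r(\bar u)^\top\bar\alpha\|_2=\bar\alpha^\top\epsilon$. This is nonzero because $\bar\alpha$ is positive and the $\epsilon_i$ are nonnegative and not all zero. Now apply (b).
\end{proof}

\begin{remark}
\begin{enumerate}
\item Part (b) recovers formula (21) of \cite{BGDPV}. The additional multiplier term in that formula is zero, since the components of the minimizer have constant sum. By (c), the condition $\nabla\varphi(\bar u)\ne0$, which is tested numerically in \cite{BGDPV}, follows from regularity of the weighted Hessian if $\epsilon\neq0$.
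\item For invertible $Q$, the value of a quadratic program on the simplex at a positive minimizer is commonly written as $1/(\mathbf 1^\top Q^{-1}\mathbf 1)$ with $\mathbf 1=(1,\dots,1)^\top$; see, e.g., \cite[(3.3)]{C26}. By (a), this expression is undefined precisely at the points of $\varphi^{-1}(0)\cap U$. This is why we invert $H$ and not $Q$. \hfill$\blacksquare$
\end{enumerate}
\end{remark}

\section{Conclusion and outlook}

We have proved the differentiability theorem of \cite{BGDPV}, with two hypotheses fewer, by solving the underlying quadratic program explicitly. A unique positive minimizer makes the objective strictly convex on the affine hull of the simplex. Strict convexity and positivity persist under perturbation, so the optimal value is locally a Schur complement.

Two questions about the numerical use of this formula are not addressed here:
\begin{itemize}
\item On $U$, the corrector could solve $\det Q(u)=0$ instead of minimizing $\varphi^2$, which would avoid the inner quadratic programs. The stability of this approach remains to be tested.
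\item At a unique minimizer with zero components, Theorem~\ref{thm:main} applies to the subproblem formed by the objectives with nonzero weights. An implementation would need a rule for switching between such subproblems.
\end{itemize}

\appendix

\section{The envelope argument}\label{app:envelope}

For comparison only, we specialize the classical argument of \cite{D66} to \eqref{eq:QP}.

\begin{lemma}
If \eqref{eq:QP} has exactly one solution $\alpha(u)$ for every $u$ in an open set $V$, then $\varphi$ is continuously differentiable on $V$.
\end{lemma}

\begin{proof}
Let $u^j\to u$ in $V$, and let $\beta\in\Delta_k$ be the limit of a subsequence of $(\alpha(u^j))_j$. Passing to the limit along this subsequence in
\[
\alpha(u^j)^\top Q(u^j)\alpha(u^j)\le\alpha(u)^\top Q(u^j)\alpha(u)
\]
gives $\beta^\top Q(u)\beta\le\varphi(u)$, so $\beta=\alpha(u)$ by uniqueness. Since $\Delta_k$ is compact, the whole sequence converges to $\alpha(u)$. Thus $\alpha$ is continuous on $V$.

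For $u,v\in V$, optimality of $\alpha(u)$ and $\alpha(v)$ yields
\[
\alpha(v)^\top\big(Q(v)-Q(u)\big)\alpha(v)\le\varphi(v)-\varphi(u)\le\alpha(u)^\top\big(Q(v)-Q(u)\big)\alpha(u).
\]
By differentiability of $Q$ and continuity of $\alpha$, both bounds are of the form
\[
\sum_{l=1}^n(v_l-u_l)\,\alpha(u)^\top\partial_lQ(u)\,\alpha(u)+o(\|v-u\|_2)\qquad\text{as }v\to u.
\]
Hence $\varphi$ is differentiable at $u$ with $\partial_l\varphi(u)=\alpha(u)^\top\partial_lQ(u)\alpha(u)$. These partial derivatives are continuous because $\alpha$ and $\partial_lQ$ are.
\end{proof}

\end{document}
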